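# Change Point Analysis of Correlation in Non-Gaussian Linear Processes with Large and Rough Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tests for a change in the autocorrelation of a non-stationary time series remove the mean first, and so need a mean that varies slowly or jumps rarely. We show that this step can be omitted for piecewise locally stationary linear processes with light-tailed, non-Gaussian innovations, under a condition on the complex zeros of their moment generating function. The trend may be any bounded sequence that satisfies a non-degeneracy condition. This covers every continuous function, step functions with up to $n/2$ jumps of order one, and sequences that are approximated by fewer than $2^p$ patterns of some fixed length $p$. The filter, the variance and the innovation law are unknown and may vary in time. We construct bootstrap tests for classical and relevant changes that keep their asymptotic level and detect changes at the rate $n^{-1/2}$. In general the bound $2^p$ cannot be improved. For Gaussian innovations, a small trend can hide a change of order $\log\log n/\log n$ from every test.

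## 1. Introduction

Change point analysis for the second order structure of a time series was long carried out under a stationary null hypothesis (see Aue and Horváth (2013) for a review). Dette, Wu and Zhou (2019) removed this restriction. In the model
$$Y_i=\mu_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
they test whether the correlations of the noise $e_i$ are constant while the mean, the variance and the higher cumulants change. They also test for relevant changes in the sense of Dette and Wied (2016).

Their mean function has a Lipschitz continuous second derivative, and later work has weakened this assumption. Mies (2023) treats general functions of moments, with a local averaging estimator that needs a Hölder exponent above $1/2$. Cui, Levine and Zhou (2021) estimate time-varying autocovariances under a smooth trend with jumps. Tecuapetla-Gómez and Munk (2017) allow a discontinuous signal when the errors have a finite dependence range. Liu et al. (2025) test for white noise under very frequent mean shifts, and note that the autocorrelations themselves cannot then be estimated without further structure.

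All these methods subtract the trend or difference it away, and there are good reasons to expect that this is necessary. A mean with Hölder exponent below $1/4$ slows down the estimation of a variance function (Wang et al. (2008)). If the mean is only bounded, a Gaussian noise variance can be estimated only at a logarithmic rate (Kotekal (2024)).

The present paper shows that the correlations of a non-Gaussian linear process behave differently. They can be separated, at the rate $n^{-1/2}$, from trends whose size and whose increments are both of order one. The noise is a causal linear process with geometrically decaying coefficients, and it is piecewise Lipschitz in time. Its innovations have all exponential moments, and their moment generating function has separated complex zeros. The trend is bounded and satisfies condition (A4) below, which says roughly that it has no non-Gaussian innovations of its own. For example, it may be

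- any continuous function, with no modulus of continuity;
- any step function without segments of length one;
- a seasonal component of unknown frequency and amplitude;
- any finite-valued sequence with less than one bit of topological entropy per observation.

The procedure does not need to know which case occurs.

The idea is as follows. The newest innovation is independent of the past. Hence every complex zero of its moment generating function is a zero of $z\mapsto\mathbb E[e^{zY_i}g(Y_{i-1},Y_{i-2},\dots)]$, for every $g$ and every trend. A large trend creates further zeros, but under (A4) these move when $g$ is changed. We locate a zero that does not move and read off the coefficients of the filter as residues.

Several ingredients have predecessors. Higher order cumulants have long been used to remove additive Gaussian noise (Giannakis and Mendel (1989)). Jin, Mackey and Syrgkanis (2025) use non-Gaussianity to reduce the effect of a nuisance estimation error to any fixed power. Zeros of characteristic functions are tied to the completeness of location families (Mattner (1992)). Complex zeros appear in the deconvolution theory of Gassiat, Le Corff and Lehéricy (2022), and Xiao et al. (2026) use them to build shift-invariant moment conditions in independent component analysis. The separation of zero-entropy signals from noise goes back to Furstenberg (1967); see McGoff and Nobel (2020) for consistency results. To our knowledge, none of these works gives root-$n$ inference on correlations under the trends above.

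Section 2 describes the model. Section 3 treats the classical hypothesis and Section 4 relevant changes. Section 5 shows that the main restrictions cannot be dropped. All proofs are in Section 6.

## 2. Piecewise locally stationary processes and trends

We write $\|X\|_a=(\mathbb E|X|^a)^{1/a}$, $t_i=i/n$, and $|\cdot|$ for the maximum norm of a vector. Let $\xi_i$, $i\in\mathbb Z$, be i.i.d., and let $\varepsilon_i(t)=H(t,\xi_i)$ be centered innovations. The noise in (1.1) is $e_i=e_i(t_i)$, where
$$e_i(t)=\sum_{j\ge0}\psi_j(t)\,\varepsilon_{i-j}(t),\qquad \psi_0(t)=1 .\tag{2.1}$$
The scale is part of the innovation law, and invertibility is not assumed. The local lag-$h$ correlation is
$$\rho_h(t)=\frac{\sum_j\psi_j(t)\psi_{j+h}(t)}{\sum_j\psi_j(t)^2}.$$
Put $\Phi_t(z)=\mathbb E e^{z\varepsilon_0(t)}$ for $z\in\mathbb C$. We make the following assumptions.

**(A1)** For some $\chi\in(0,1)$ we have $|\psi_j(t)|\le K\chi^j$, and $\mathbb E e^{a|\varepsilon_0(t)|}\le K_a$ for every $a\ge1$.

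**(A2)** There are at most $K$ break points. If no break point separates $s$ and $t$, then $\|e_0(t)-e_0(s)\|_a\le K_a|t-s|$ for every $a\ge1$.

**(A3)** Every $\Phi_t$ has a zero in $|z|\le R$. Distinct zeros of $\Phi_t$ in $|z|\le R+1/K$ are at least $1/K$ apart. Multiple zeros are allowed.

Under (A1) and (A2) the noise is piecewise locally stationary (PLS) in the sense of Zhou (2013). Away from the break points, $\operatorname{Corr}(Y_i,Y_{i+h})=\rho_h(t_i)+O(1/n)$.

**Example 2.1.** Let $\varepsilon_i(t)=\sigma(t)\xi_i$, with $\sigma$ piecewise Lipschitz and bounded away from zero. Let the filter decay geometrically and be piecewise Lipschitz in $\ell^1$. Suppose that $\xi_0$ is centered and non-degenerate, and that $\mathbb E\exp(|\xi_0|^{1+\gamma})<\infty$ for some $\gamma>0$. Then (A1) and (A2) hold, and (A3) holds for suitable $R$ and $K$ *if and only if $\xi_0$ is not Gaussian*. Indeed, the moment generating function is entire of finite order. If it has no zero, it is the exponential of a polynomial by Hadamard's theorem, and then $\xi_0$ is Gaussian by Marcinkiewicz's theorem (Lukacs (1970)).

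To state the condition on the trend, put
$$L=\lceil\log^2n\rceil,\qquad q=\lceil n^{2/5}/L^2\rceil,\qquad m=2qL^2,\qquad B=\lfloor n/m\rfloor ,$$
and define the blocks $I_b=\{(b-1)m+1,\dots,bm\}$, $1\le b\le B$. Let $U=\prod_{j\ge1}[-2^{-j},2^{-j}]$, with the $\ell^1$ metric. For a set $I$ of indices put
$$D_I(z,u)=\frac1{|I|}\sum_{i\in I}\exp\Big(z\mu_i+\sum_{j\ge1}u_j\mu_{i-j}\Big),\qquad z\in\mathbb C,\ u\in U,$$
where $\mu_i=0$ for $i\le0$.

**(A4)** We have $\max_i|\mu_i|\le K$, and all but at most $K$ blocks $I$ satisfy
$$\inf_{|z|\le R}\ \sup_{u\in U}|D_I(z,u)|\ge\kappa>0 .\tag{2.2}$$

The whole model may depend on $n$, but the constants $K,K_a,\chi,R,\kappa$ may not. Our results are therefore uniform over all models with these constants. The constants need not be known, and $K$ may be arbitrarily large.

In the limit, (2.2) fails only if the conditional moment generating function of the trend, given its own past, vanishes at one and the same point for almost every past. The next result gives two sufficient conditions, neither of which restricts the size of the trend.

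**Proposition 2.1.** *Fix $K$, $R$, $p\in\mathbb N$ and $0\le c<\pi/(2R)$. There is a $\kappa>0$ such that, for large $n$, (2.2) holds whenever $\max_i|\mu_i|\le K$ and the block $I$ satisfies one of the following conditions.*

*(a) There is a set of fewer than $2^p$ vectors in $\mathbb R^p$ such that every string of $p$ consecutive values of $\mu$ in $I$ is within distance $c$ of one of them. The set may depend on $I$.*

*(b) Among any $p$ consecutive increments of $\mu$ in $I$, at least one has absolute value at most $c$.*

**Example 2.2.** Condition (b) holds for large $n$ if $\mu_i=f(t_i)$ with $f$ continuous. It holds with $p=2$ and $c=0$ for every step function whose segments have length at least two.

Condition (a) holds for $\mu_i=f(i\omega)$ with $f$ continuous and periodic, uniformly in $\omega$. It also holds for every finite-valued sequence with topological entropy below $\log 2$.

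In each case, taking $c>0$, one may add a continuous function of $t_i$ and a completely arbitrary sequence bounded by $c/3$.

## 3. Tests for changes in correlations

Fix lags $1\le h_1<\dots<h_d$ and put $\rho=(\rho_{h_1},\dots,\rho_{h_d})$. We test
$$H_0:\ \rho(\cdot)\text{ is constant}\qquad\text{versus}\qquad H_1:\ \rho(\cdot)\text{ is not constant}.\tag{3.1}$$
Under $H_0$ the function $V(s)=\int_0^s\rho(t)\,dt-s\int_0^1\rho(t)\,dt$ vanishes.

The test rests on an identity. Put
$$E_i(z,u)=\exp\Big(zY_i+\sum_{j=1}^Lu_jY_{i-j}\Big),$$
and suppose for the moment that time is frozen at $t$ in (2.1). The innovation $\varepsilon_i$ enters $Y_i$ with coefficient one and $Y_{i+k}$ with coefficient $\psi_k$, and it does not enter the past. By independence,
$$\mathbb E\,E_i=\Phi\,W,\qquad \mathbb E\,[Y_{i+k}E_i]=\psi_k\,\Phi'\,W+\Phi\,W_k\qquad(k\ge0),\tag{3.2}$$
where $W$ and $W_k$ are entire in $z$ and absorb the trend and all other innovations.

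The form (3.2) is preserved by linear combinations over $i$. Let $F$ and $F_k$ be such combinations of the left sides. Then $F_k/F=\psi_k\Phi'/\Phi+W_k/W$. Suppose that a circle $\Gamma$ encloses a zero of $\Phi$ and passes through none, and that $W$ has no zero on or inside $\Gamma$. Then Cauchy's theorem gives
$$\psi_k=\oint_\Gamma\frac{F_k}{F}\,dz\ \Big/\ \oint_\Gamma\frac{F_0}{F}\,dz .\tag{3.3}$$
The trend has disappeared exactly.

For a tuple $x=(F,F_0,\dots,F_L)$ of functions on $\Gamma$, let $\Psi_k(x)$ be the real part of the right side of (3.3). Define $\Theta=(\Theta_{h_1},\dots,\Theta_{h_d})$ by
$$\Theta_h(x)=\sum_{k=0}^{L-h}\Psi_k(x)\Psi_{k+h}(x)\Big/\sum_{k=0}^{L}\Psi_k(x)^2 .$$
Fix a dense sequence $u^{(1)},u^{(2)},\dots$ in $U$ such that $u^{(j)}$ vanishes after its $j$-th coordinate. Put $U_n=\{u^{(1)},\dots,u^{(L)}\}$.

**Algorithm 3.1** (estimation on the block $I_b$).

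[1] Cut the block into $2q$ cells of length $L^2$ and pair neighbouring cells. In each pair, toss a fair coin to make one cell a *pilot* cell and the other a *main* cell. An average over a cell always omits its first $2L$ and last $L$ indices.

[2] Round the observations in the pilot cells down to the grid $(\mathbb Z+v)/n$, where $v$ is uniform on $[0,1]$. Let $\tilde F(z,u)$ be the average of $E_i(z,u)$ over these cells. Let $\tilde z$ be a point of smallest modulus with
$$\max_{u\in U_n}|\tilde F(\tilde z,u)|\le n^{-1/10}.$$
Let $\tilde u$ maximize $|\tilde F(\tilde z+1/L,u)|$ over $U_n$. Let $\Gamma$ be the circle with centre $\tilde z$ and radius $1/L$.

[3] Let $x_r$ be the average of $(1,Y_i,\dots,Y_{i+L})E_i(\cdot,\tilde u)$ over the $r$-th main cell. Let $\hat x$ be the mean of $x_1,\dots,x_q$, and let $\hat x_{-r}$ be the mean without $x_r$. Compute
$$\hat\rho_b=q\,\Theta(\hat x)-\frac{q-1}{q}\sum_{r=1}^q\Theta(\hat x_{-r}),\tag{3.4}$$
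and truncate each coordinate to $[-2,2]$. If some step is undefined, put $\hat\rho_b=0$.

The coins and the grids are independent across blocks and independent of the data. Ties are broken by a fixed measurable rule. The use of short blocks with a bias correction follows Jacod and Rosenbaum (2013).

For asymptotic exactness of the test, but not for its validity, we use one more condition.

**(A5)** Each $\varepsilon_0(t)$ has an absolutely continuous density with Fisher information for location at most $K$.

**Theorem 3.1.** *Suppose that (A1)–(A4) hold. Every subsequence has a further subsequence along which*
$$\sqrt n\Big(\frac1B\sum_{b\le sB}\hat\rho_b-\int_0^s\rho(t)\,dt\Big),\qquad s\in[0,1],$$
*converges weakly to a continuous centered Gaussian process $\mathbf U$ with independent increments. Its variances are bounded in terms of the constants in the assumptions. Under (A5), every coordinate of $\mathbf U(1)$ has positive variance.*

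Subsequences are needed because the variance depends on the trend, which need not converge in any sense. We obtain critical values from a multiplier bootstrap in the spirit of Zhou (2013).

**Algorithm 3.2.**

[1] With $\omega_{kb}=\mathbf 1(b\le k)-k/B$, compute
$$\hat V_k=\frac1B\sum_b\omega_{kb}\hat\rho_b,\qquad \hat T_n=\sqrt n\max_{k\le B}|\hat V_k| .$$

[2] Put $\hat d_b=(\hat\rho_{b+1}-\hat\rho_b)/\sqrt2$ for $b<B$ and $\hat d_B=0$. With independent standard normal variables $g_b$, define
$$T_n^*=\sqrt n\max_{k\le B}\Big|\frac1B\sum_b\omega_{kb}\,\hat d_b\,g_b\Big| .$$

[3] Let $\hat v$ be the conditional $(1-\alpha)$-quantile of $T_n^*$, increased by $1/\log n$. Reject $H_0$ if $\hat T_n>\hat v$.

**Theorem 3.2.** *Suppose that (A1)–(A4) hold and $\alpha\in(0,1)$. Whether or not $H_0$ is true, $\hat v=O_P(1)$ and*
$$\liminf_{n\to\infty}\mathbb P\Big(\sqrt n\max_{k\le B}|\hat V_k-V(k/B)|\le\hat v\Big)\ge1-\alpha .\tag{3.5}$$
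*Under (A5) this probability converges to $1-\alpha$.*

*Consequently the test of (3.1) has asymptotic level at most $\alpha$, and exactly $\alpha$ under (A5). Its power tends to one whenever $\sqrt n\sup_s|V(s)|\to\infty$.*

A single jump of size $\Delta$ at time $\tau$ gives $\sup_s|V(s)|=\tau(1-\tau)|\Delta|$. The test therefore has the same detection rate as the classical CUSUM test with a known mean.

**Remark 3.1.** The tuning parameters are chosen to keep the proofs short, and we make no claim about finite samples. The variance of $\mathbf U$ can be very large if the innovations are nearly Gaussian or if $\kappa$ is small.

## 4. Relevant changes of correlations

Suppose now that, for each lag $h$ under consideration, $\rho_h$ is a step function with one jump $\Delta_h$ at a time $\tau_h$. For thresholds $\delta_h\in[0,2]$ we test
$$H_0:\ |\Delta_h|\le\delta_h\text{ for all }h\qquad\text{versus}\qquad H_1:\ |\Delta_h|>\delta_h\text{ for some }h.\tag{4.1}$$
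Here $V_h(s)=\Delta_h(s\tau_h-s\wedge\tau_h)$. Let $\mathcal V$ be the set of all functions $V$ of this form that satisfy $H_0$. We reject if
$$\sqrt n\inf_{V'\in\mathcal V}\max_{k\le B}|\hat V_k-V'(k/B)|>\hat v .\tag{4.2}$$

**Theorem 4.1.** *Under (A1)–(A4), the test (4.2) has asymptotic level at most $\alpha$. Its power tends to one if*
$$\sqrt n\,\max_h\ \tau_h(1-\tau_h)(|\Delta_h|-\delta_h)\to\infty .$$
*The thresholds may depend on $n$.*

## 5. Limits of detectability

Fix a lag $h$. In this section $\mathbb E^0_\mu$ denotes expectation under white noise $e_i=\varepsilon_i$ and trend $\mu$, so that $H_0$ holds. The symbol $\varphi$ denotes an arbitrary, possibly randomized, test.

**Theorem 5.1.** *Let the $\varepsilon_i$ be independent fair signs, so that (A3) holds with $R=\pi/2$. Let $0<\theta<1$, and let $\mathbb E^1_\mu$ refer to the noise $e_i=\varepsilon_i+\theta\varepsilon_{i-h}\mathbf 1(t_i>1/2)$. If $\mathcal M$ is the set of trends with $\big||\mu_i|-1\big|\le\theta$ for all $i$, then*
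$$\inf_{\mu\in\mathcal M}\mathbb E^1_\mu\varphi\le\sup_{\mu\in\mathcal M}\mathbb E^0_\mu\varphi\qquad\text{for every }n.$$

Thus a fixed change of size $\theta/(1+\theta^2)$ cannot be detected. The trends in $\mathcal M$ are approximated by exactly $2^p$ vectors with error $\theta$, and by a single vector with error $1+\theta$, while $\pi/(2R)=1$. So neither the number of vectors nor the constant $\pi/2$ in Proposition 2.1(a) can be increased in general, whatever test is used.

**Theorem 5.2.** *Let the $\varepsilon_i$ be standard normal and let $c>0$. There is a Gaussian noise satisfying (A1) and (A2) whose lag-$h$ correlation jumps at time $1/2$ by*
$$(1+o(1))\,\frac{c^2\log\log n}{32\log n},$$
*such that the power of $\varphi$ against this noise with zero trend is at most*
$$\sup_{\max_i|\mu_i|\le c}\mathbb E^0_\mu\varphi+o(1).$$

Among the innovation laws of Example 2.1, the Gaussian is therefore the only one for which all sufficiently small trends are not harmless at the rate $n^{-1/2}$.

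**Remark 5.1.** The positive results are specific to correlations and to linear processes. Let $\varepsilon_i'$ be fair signs independent of a white noise $\varepsilon_i$ that satisfies (A3), and let $c$ be small.

The trend $c\,\varepsilon_i'\mathbf 1(t_i>1/2)$ can be moved into the innovations without violating (A1)–(A4). Hence a fixed change in the *variance* cannot be detected in our model.

The trend $c(\varepsilon'_i+\varepsilon'_{i-h})\mathbf 1(t_i>1/2)$ can be moved into the noise. This gives a PLS process with a change in correlation. Hence (2.1) cannot be replaced by the class of all PLS processes.

## 6. Proofs

Constants $C,c_0>0$ depend only on the lags and on the constants in the assumptions, and may change from line to line.

### 6.1 Proof of Proposition 2.1

Suppose that the claim is false. Then there are trends, blocks $I$ of growing length and points $|z_n|\le R$ with $\sup_u|D_I(z_n,u)|\to0$. Pass to a subsequence along which $z_n\to z$ and the empirical laws of $(\mu_i,\mu_{i-1},\dots)$, $i\in I$, converge weakly. The limit is shift invariant, so it extends to the law of a bounded stationary sequence $(X_j)_{j\in\mathbb Z}$. It satisfies
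$$\mathbb E\exp\Big(zX_0+\sum_{j\ge1}u_jX_{-j}\Big)=0\qquad\text{for all }u\in U .$$
By uniqueness of Laplace transforms and stationarity, $\mathbb E[e^{zX_j}\mid X_{j-1},X_{j-2},\dots]=0$ almost surely for every $j$.

If $|x-y|\le c$, then $\operatorname{Re}e^{z(x-y)}>0$, because $Rc<\pi/2$. Hence, almost surely,
$$\text{the law of }X_j\text{ given its past is not concentrated on an interval of length }2c.\tag{6.1}$$

In case (b), weak convergence gives $\min_{1\le j\le p}|X_j-X_{j-1}|\le c$ almost surely. By (6.1), each increment exceeds $c$ with positive conditional probability. So all $p$ increments do so with positive probability, which is a contradiction.

In case (a) we use the halving argument of Littlestone (1988). We may assume that the approximating vectors converge. Then $(X_1,\dots,X_p)$ is almost surely within $c$ of one of $N_0<2^p$ fixed vectors. Let $N_j$ count the vectors whose first $j$ coordinates are within $c$ of $X_1,\dots,X_j$.

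By (6.1), the conditional law of $X_j$ charges two sets at distance greater than $2c$. A given vector is compatible with values in at most one of them. Therefore $N_j\le N_{j-1}/2$ with positive conditional probability. It follows that $N_p<1$ with positive probability, again a contradiction. ∎

### 6.2 Expansion of the block estimator

For a filter $\psi$ with $\psi_0=1$ and an innovation law with moment generating function $\Phi$, put
$$G(z,u)=\prod_{j\ge1}\Phi\Big(z\psi_j+\sum_{l=1}^ju_l\psi_{j-l}\Big).$$
The argument of the $j$-th factor is $O(\chi_1^j)$ for some $\chi_1<1$, uniformly for bounded $z$ and $u\in U$. If (3.2) is averaged over a set $I$ and $u\in U_n$, then $W=G\,D_I$.

**Lemma 6.1.** *There are constants $N,c_0,\kappa_1>0$ such that the following holds for every filter and innovation law satisfying (A1).*

*(i) If $Z$ is the zero set of $\Phi$, then $|\Phi(z)|\ge c_0\min\{1,\operatorname{dist}(z,Z)\}^N$ for $|z|\le R+2$.*

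*(ii) If $\max_i|\mu_i|\le K$ and (2.2) holds, then $\sup_{u\in U}|G(z,u)D_I(z,u)|\ge\kappa_1$ for $|z|\le R$.*

*Proof.* (i) We have $\Phi(0)=1$, and $\Phi$ is uniformly bounded on each disc. By Jensen's formula it has at most $N$ zeros in $|z|\le R+4$. Divide by the corresponding linear factors. The quotient has no zero in this disc, is bounded above by the maximum principle on $|z|\le R+5$, and is bounded below at the origin. Harnack's inequality, applied to the logarithm of its modulus, bounds it below on $|z|\le R+2$.

(ii) Replace the empirical law in $D_I$ by an arbitrary law $\Lambda$ on $[-K,K]^{\mathbb N_0}$. Consider all quadruples consisting of a filter, an innovation law, a law $\Lambda$ and a point $|z|\le R$ with $\sup_u|D_\Lambda(z,u)|\ge\kappa$. They form a compact set under coordinatewise and weak convergence, and $\sup_u|GD_\Lambda|$ is continuous on it. It therefore suffices to show that $GD_\Lambda$ is not identically zero in $u$.

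The function $D_\Lambda$ and each factor of $G$ are continuous on $U$ and real analytic along segments. If such a function is not identically zero, it is non-zero on a dense open subset of $U$. The $j$-th factor of $G$ is not identically zero, because $u_j$ enters its argument with coefficient $\psi_0=1$. The product of all factors beyond some index has no zero. The intersection of the finitely many remaining dense open sets is non-empty. ∎

Call an event *very likely* if its complement has probability $O(n^{-A})$ for every $A$. Write $X\prec a_n$, or $X=O_\prec(a_n)$, if $|X|\le n^\epsilon a_n$ is very likely for every $\epsilon>0$. All such bounds are uniform in the block. Note that $m\asymp n^{2/5}$, that $B\asymp n^{3/5}$, and that $q$ equals $n^{2/5}$ up to logarithmic factors.

Call a block *regular* if it contains no break point and satisfies (2.2). All but a bounded number of blocks are regular.

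**Lemma 6.2.** *Under (A1)–(A4) there are centered random vectors $\lambda_b,\eta_b$, with the pairs $(\lambda_b,\eta_b)$ independent across $b$, such that on regular blocks*
$$\hat\rho_b=\rho(bm/n)+\lambda_b+\eta_b+O_\prec(n^{-3/5}).$$
*For every $a\ge2$ they satisfy*
$$\|\lambda_b\|_a\le C_a m^{-1/2},\qquad\|\eta_b\|_a\le C_aL^{C}q^{-1}.$$
*Under (A5), each coordinate of $\lambda_b$ has variance at least $c_0/m$ on regular blocks, for large $n$.*

*Proof.* On irregular blocks put $\lambda_b=\eta_b=0$. Fix a regular block and put $t=bm/n$. Write $\Phi=\Phi_t$ and $\varepsilon_i=\varepsilon_i(t)$. Let $\psi_k=\psi_k(t)$ for $0\le k\le L$ and $\psi_k=0$ otherwise. The function $G$ refers to this truncated filter.

*Step 1: decoupling.* Let $Y_i^L$ be $Y_i$ with the series (2.1) cut off after lag $L$. Then $\|Y_i-Y_i^L\|_1\le C\chi^L$. Because the grid is random, the rounded values of $Y_i$ and $Y_i^L$ differ with probability at most $Cn\chi^L$. So it is very likely that step [2] gives the same output for $Y$ and for $Y^L$, and we use $Y^L$ in that step from now on.

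The omitted indices ensure that a cell average formed from $Y^L$ involves only the $\xi_i$ of that cell. Thus $(\tilde z,\tilde u)$ is measurable with respect to the $\sigma$-field $\mathcal P$ generated by the coins, the grid and the $\xi_i$ of the pilot cells. Given $\mathcal P$, the $\xi_i$ of the main cells are i.i.d.

Define the frozen observations $Y_i^*=\mu_i+\sum_k\psi_k\varepsilon_{i-k}$. By (A1), all versions of $Y_i$ have bounded exponential moments of every order. By (A2) and Hölder's inequality, replacing $Y$ or the rounded $Y^L$ by $Y^*$ changes a cell average by $O(m/n)$ in every $\mathcal L^a$.

Given the coins, the cell averages formed from $Y^*$ are independent. By the Marcinkiewicz–Zygmund inequality, the mean of $q$ of them deviates from its conditional expectation by $O(q^{-1/2})$ in every $\mathcal L^a$. Cauchy's formula on a larger circle makes these bounds uniform in $|z|\le R+2$. Maxima over $k\le L$ and $u\in U_n$ cost only powers of $L$.

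*Step 2: the pilot.* Let $J$ and $\tilde J$ be the sets of indices used in the main and the pilot cells, and put $W=GD_J$. Hoeffding's inequality for the coins gives $D_J-D_{\tilde J}\prec q^{-1/2}$, uniformly in $|z|\le R+2$ and $u\in U_n$. Moreover $(D_J+D_{\tilde J})/2=D_{I_b}+O(1/L)$.

The functions $GD_I$ are uniformly Lipschitz in $(z,u)$, and $U_n$ becomes dense in $U$. By Lemma 6.1(ii) and Step 1, the following $\mathcal P$-measurable event $\mathcal E$ is very likely:
$$\sup_{|z|\le R+2}\max_{u\in U_n}|\tilde F-\Phi W|\le n^{-1/6},\qquad \inf_{|z|\le R}\max_{u\in U_n}|W(z,u)|\ge\kappa_1/2 .$$
Off $\mathcal E$ put $\lambda_b=\eta_b=0$. From now on we work on $\mathcal E$, given $\mathcal P$, for large $n$.

A zero of $\Phi$ in $|z|\le R$ meets the criterion that defines $\tilde z$. Hence $|\tilde z|\le R$, and it follows that $|\Phi(\tilde z)|\le Cn^{-1/10}$. By Lemma 6.1(i) there is a zero $\zeta$ of $\Phi$ with $|\tilde z-\zeta|\le Cn^{-1/(10N)}=o(1/L)$.

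By (A3) and Lemma 6.1(i), $|\Phi(\tilde z+1/L)|\ge c_0L^{-N}$, which is much larger than $n^{-1/6}$. The definition of $\tilde u$ now gives $|W(\tilde z+1/L,\tilde u)|\ge\kappa_1/2-o(1)$. So there is a constant $0<s_0<\min\{1,1/(3K)\}$ such that
$$|W(z,\tilde u)|\ge\kappa_1/4,\qquad|\Phi(z)|\ge c_0|z-\zeta|^N\qquad\text{for }|z-\zeta|\le s_0.\tag{6.2}$$

*Step 3: a fixed contour.* Let $x_r^*$ be $x_r$ formed from $Y^*$, and write
$$x_r^*=\bar x+v_r+w_r .$$
Here $\bar x$ is the mean of the conditional expectations $\mathbb E[x_r^*\mid\mathcal P]$, the $v_r$ are $\mathcal P$-measurable and bounded with $\sum_rv_r=0$, and the $w_r$ are conditionally independent and centered. Put $\bar w=q^{-1}\sum_rw_r$. In the supremum norm, Step 1 gives
$$x_r\prec1,\qquad x_r-x_r^*\prec n^{-3/5},\qquad\bar w\prec q^{-1/2}.\tag{6.3}$$

The first component of $\bar x$ is $\Phi W(\cdot,\tilde u)$. By (6.2), its modulus is at least $c_0L^{-N}$ on the closed region between $\Gamma$ and the circle $\Gamma_0=\{|z-\zeta|=s_0\}$. By (6.3), it is very likely that the first components of $\hat x$ and of all $\hat x_{-r}$ have no zero in this region. We may therefore replace $\Gamma$ by $\Gamma_0$ in (3.4).

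Regard $\Theta$ as a map on the real Banach space of tuples of continuous functions on $\Gamma_0$. At $\bar x$, the first component is bounded away from zero, and the denominator in (3.3) has modulus at least $2\pi$. Also $\Psi_0\equiv1$. Hence the first three derivatives of $\Theta$ are bounded by $CL^C$ on a ball of fixed radius around $\bar x$.

For small real $s$, the tuple $\bar x+sv_r$ has the form (3.2), and its factor $W$ has no zero on or inside $\Gamma_0$. By (3.3), $\Psi_k(\bar x+sv_r)=\psi_k$ for all $k\le L$. With $Q=D^2\Theta(\bar x)$, this gives
$$\Theta(\bar x)=\rho(t)+O(\chi^L),\qquad Q[v_r,v_r]=0 .\tag{6.4}$$
The second identity is the reason why the jackknife works although the cells have very different trends.

*Step 4: the jackknife.* We have $\hat x_{-r}=\hat x-(x_r-\hat x)/(q-1)$. In a Taylor expansion of (3.4) at $\hat x$ the linear terms cancel, so
$$\hat\rho_b=\Theta(\hat x)-\frac1{2q(q-1)}\sum_rD^2\Theta(\hat x)[x_r-\hat x,x_r-\hat x]+O_\prec(q^{-2}).$$
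By (6.3) and (6.4), the subtracted term equals
$$\frac1{2q^2}\sum_rQ[v_r+w_r,v_r+w_r]+O_\prec(q^{-3/2})=\frac1{2q^2}\sum_rQ[w_r,w_r]+O_\prec(q^{-3/2}).$$
Here we used that $\sum_rQ[v_r,w_r]\prec q^{1/2}$, since it is a sum of independent centered terms. A Taylor expansion at $\bar x$ gives
$$\Theta(\hat x)=\rho(t)+D\Theta(\bar x)[\bar w]+\tfrac12Q[\bar w,\bar w]+O_\prec(n^{-3/5}).$$
This proves the expansion, with
$$\lambda_b=D\Theta(\bar x)[\bar w],\qquad\eta_b=\frac1{2q^2}\sum_{r\ne r'}Q[w_r,w_{r'}].$$
It is very likely that the truncation to $[-2,2]$ is inactive.

Both vectors are centered given $\mathcal P$, and they depend only on the $\xi_i$, the coins and the grid of this block. The bound for $\eta_b$ follows from Step 1 and the identity $2\eta_b=Q[\bar w,\bar w]-q^{-2}\sum_rQ[w_r,w_r]$.

*Step 5: upper bound for $\lambda_b$.* The coordinate of $\lambda_b$ for lag $h$ is $\sum_{k\le L}\theta_k\,D\Psi_k(\bar x)[\bar w]$, where
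$$\theta_k=\frac{\psi_{k+h}+\psi_{k-h}-2\Theta_h(\bar x)\psi_k}{\sum_j\psi_j^2}=O(\chi^k).$$
Each $D\Psi_k(\bar x)[\bar w]$ is an integral over $\Gamma_0$, with bounded kernels, of three components of $\bar w$. Each component is a centered average, over $|J|\asymp m$ indices, of $E_i^*$, $Y_i^*E_i^*$ or $Y^*_{i+k}E_i^*$. Here $E_i^*$ is $E_i$ formed from $Y^*$.

Replacing $\xi_{i-j}$ by an independent copy changes these variables by at most $C_a(\chi_1^{|j|}+\chi_1^{|j+k|})$ in $\mathcal L^a$. The sum of these bounds over $j\in\mathbb Z$ is bounded uniformly in $k$. Decomposing into martingale projections and applying Burkholder's inequality, as in Wu (2005), shows that each average is $O(m^{-1/2})$ in $\mathcal L^a$. Since the $\theta_k$ are summable, $\|\lambda_b\|_a\le C_am^{-1/2}$.

*Step 6: lower bound under (A5).* Hold the coins, $\zeta$ and $\tilde u$ fixed. Regard the lag-$h$ coordinate $\lambda$ of $\lambda_b$ as a function of an i.i.d. sequence $(\varepsilon_i)$. Fix $j\ge1$ and substitute $\varepsilon_i+\vartheta\varepsilon_{i-j}$ for every $\varepsilon_i$.

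This changes the filter to $\psi_k+\vartheta\psi_{k-j}$, and (3.3) remains valid for small $\vartheta$. By the chain rule, the derivative of $\mathbb E\lambda$ at $\vartheta=0$ is
$$\sum_k\theta_k\psi_{k-j}=\beta_j+o(1),\qquad\beta_j=\rho_{h+j}(t)+\rho_{|h-j|}(t)-2\rho_h(t)\rho_j(t).$$

Let $f$ be the innovation density and $S=-f'/f$. Integration by parts shows that the same derivative equals $\mathbb E[\lambda\sum_{i\in I_b}S(\varepsilon_i)\varepsilon_{i-j}]$. The terms of this sum are martingale differences, so its variance is at most $Cm$. The Cauchy–Schwarz inequality gives
$$Cm\operatorname{Var}(\lambda\mid\mathcal P)\ge\beta_j^2-o(1).$$

The $\beta_j$ are the Fourier coefficients of $2(\cos h\omega-\rho_h(t))$ times the normalized spectral density. This is a non-zero even function, and $\beta_0=0$. So some $\beta_j$ with $j\ge1$ is non-zero. By compactness of the class of filters, $\max_{1\le j\le C}|\beta_j|\ge c_0$, which completes the proof. ∎

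### 6.3 Proofs of Theorems 3.1, 3.2 and 4.1

*Proof of Theorem 3.1.* By (A1) and (A3), the variance of $e_0(t)$ is bounded away from zero. By (A2), $\rho$ is therefore piecewise Lipschitz.

Irregular blocks, the remainders in Lemma 6.2 and the error of the Riemann sum together contribute $O_\prec(n^{-1/10})$ to the normalized process. By the Marcinkiewicz–Zygmund inequality and a union bound, the $\eta_b$ contribute $O_\prec(\sqrt{n/B}\,q^{-1})=O_\prec(n^{-1/5})$. Thus
$$\sup_s\Big|\sqrt n\Big(\frac1B\sum_{b\le sB}\hat\rho_b-\int_0^s\rho\Big)-\frac{\sqrt n}{B}\sum_{b\le sB}\lambda_b\Big|\prec n^{-1/10}.\tag{6.5}$$

The matrices $\Sigma_b=m\operatorname{Cov}(\lambda_b)$ are bounded. So along a further subsequence, $B^{-1}\sum_{b\le sB}\Sigma_b$ converges uniformly to a Lipschitz function of $s$. Since $n/(mB)\to1$, the invariance principle for independent summands under Lyapunov's condition gives the claim. Positivity of the variances follows from Lemma 6.2. ∎

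*Proof of Theorem 3.2.* Let $S_n$ be the maximum in (3.5), including the factor $\sqrt n$. Put
$$Z_k=\frac{\sqrt n}{B}\sum_b\omega_{kb}\lambda_b .$$
By (6.5), $S_n-\max_k|Z_k|\prec n^{-1/10}$. Let $T^G$ be the analogue of $\max_k|Z_k|$ for independent Gaussian vectors with the covariances of the $\lambda_b$. By Kolmogorov's inequality, $T^G=O_P(1)$.

We first compare covariances. Apart from a bounded number of indices,
$$\hat d_b=(\lambda_{b+1}-\lambda_b)/\sqrt2+O_\prec(q^{-1}).$$
Consider the bootstrap covariance $nB^{-2}\sum_b\omega_{kb}\omega_{k'b}\hat d_b\hat d_b^\top$.

- The exceptional indices contribute $O(n/B^2)=O(n^{-1/5})$.
- The remainders contribute $O_\prec(m^{1/2}/q)=O_\prec(n^{-1/5})$.
- What is left is a sum of 1-dependent terms. It deviates from its mean by $O_\prec(B^{-1/2})$.
- This mean has $(\Sigma_b+\Sigma_{b+1})/2$ in place of $\Sigma_b$. The weights have bounded variation in $b$, so the mean differs from $\operatorname{Cov}(Z_k,Z_{k'})$ by $O(1/B)$.

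Hence the two covariance matrices differ entrywise by $O_\prec(n^{-1/5})$.

Put $\delta=1/(3\log n)$. For each $y$ there is a function $g$ on $\mathbb R^{dB}$ with
$$\mathbf 1(|x|\le y)\le g(x)\le\mathbf 1(|x|\le y+\delta/2)$$
such that the absolute values of its second and third partial derivatives sum to $O(\log^Cn)$. It is obtained by composing a smooth cutoff with the soft maximum, as in Chernozhukov, Chetverikov and Kato (2013).

Lindeberg's replacement argument compares the expectations of $g$ for $(Z_k)$ and for its Gaussian analogue, with error $O(B^{-1/2}\log^Cn)$. Gaussian interpolation compares the Gaussian analogue with the bootstrap vector, with error $O_\prec(n^{-1/5})$. So there is a sequence $\epsilon_n\to0$ such that, uniformly in $y$,
$$\mathbb P(T^G\le y-\delta)-\epsilon_n\le\mathbb P(S_n\le y)\le\mathbb P(T^G\le y+\delta)+\epsilon_n .\tag{6.6}$$
With probability tending to one, the same bounds hold for the conditional law of $T_n^*$ in place of the law of $S_n$.

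It follows that $\hat v=O_P(1)$. Let $v^G$ be the $(1-\alpha-\epsilon_n)$-quantile of $T^G$. With probability tending to one, the bootstrap quantile is at least $v^G-\delta$, and hence $\hat v\ge v^G+2\delta$. Now (6.6) gives (3.5).

Under (A5), take a subsequence as in Theorem 3.1. Then $S_n$ and $T^G$ converge in law to $\sup_s|\mathbf U(s)-s\mathbf U(1)|$, and so does $T_n^*$ conditionally in probability. The limit is the supremum norm of a non-zero centered continuous Gaussian process, so its distribution function is continuous. Therefore the probability in (3.5) tends to $1-\alpha$.

Under $H_0$ we have $\hat T_n=S_n$, which gives the level. In general, $\hat T_n\ge\sqrt n\sup_s|V(s)|-O_P(1)$, which gives the power. ∎

*Proof of Theorem 4.1.* Under $H_0$ we have $V\in\mathcal V$, so the level follows from (3.5). For all $\tau,\tau'\in[0,1]$ we have $|\tau\tau'-\tau\wedge\tau'|\le\tau(1-\tau)$. Hence every $V'\in\mathcal V$ satisfies
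$$|V_h(\tau_h)-V_h'(\tau_h)|\ge\tau_h(1-\tau_h)(|\Delta_h|-\delta_h).$$
All these functions are uniformly Lipschitz, and $\sqrt n/B\to0$. The claim follows because $S_n$ and $\hat v$ are $O_P(1)$. ∎

### 6.4 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $(\varepsilon'_i)$ be an independent copy of $(\varepsilon_i)$. Under the null model, draw the trend as
$$\mu_i=\varepsilon'_i+\theta\varepsilon'_{i-h}\mathbf 1(t_i>1/2).$$
Under the alternative, draw it as $\mu_i=\varepsilon'_i$. Both trends lie in $\mathcal M$. Exchanging $\varepsilon$ and $\varepsilon'$ shows that the two resulting laws of $(Y_1,\dots,Y_n)$ coincide. ∎

*Proof of Theorem 5.2.* We use moment matching, as does Kotekal (2024) for the variance. Put $M=\lceil2\log n/\log\log n\rceil$ and $\Delta=c^2/(16M)$. Choose $a_0>a_1>0$ with $a_0a_1=\Delta$ and $a_0^2+a_1^2=1+2\Delta$.

The alternative is $e_i=\varepsilon_i$ for $i\le n/2$ and $e_i=a_0\varepsilon_i+a_1\varepsilon_{i-h}$ for $i>n/2$. Its lag-$h$ correlation jumps by $\Delta/(1+2\Delta)$, which has the stated size.

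Define the $n\times n$ matrix $A$ by $(Ax)_i=(x_i+x_{i-h})\mathbf 1(i>n/2)$, and let $g\sim N(0,\Delta I)$ be independent of $\varepsilon$. The covariance matrix of $\varepsilon+Ag$ is at least $I$. It differs from that of $e$ in only $2h$ entries, each of size $a_1=O(\Delta)$. So the total variation distance between these two Gaussian laws tends to zero.

Let $\gamma$ have i.i.d. coordinates distributed according to the $M$-point Gauss quadrature for $N(0,\Delta)$. They have the same moments as $g_1$ up to order $2M-1$, and they are bounded by $2\sqrt{M\Delta}=c/2$. Hence the random trend $\mu=A\gamma$ satisfies $\max_i|\mu_i|\le c$.

The operator norm of $A$ is at most $2$. We may therefore write $\varepsilon=Ag'+\varepsilon''$ in law, with independent Gaussian vectors $g'\sim N(0,I/4)$ and $\varepsilon''$. The total variation distance between $\varepsilon+Ag$ and $\varepsilon+A\gamma$ is thus at most $n$ times the distance between $g_1'+g_1$ and $g_1'+\gamma_1$.

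Expand these two densities in Hermite polynomials relative to $N(0,1/4)$. By the Cauchy–Schwarz inequality, the square of the last distance is at most
$$\sum_{j\ge2M}\frac{4^j(\mathbb Eg_1^j-\mathbb E\gamma_1^j)^2}{j!}\le2\sum_{j\ge2M}\Big((4\Delta)^j+\frac{c^{2j}}{j!}\Big)\le(C/M)^{2M}=n^{-4+o(1)},$$
where $C$ depends on $c$. So the alternative is within total variation distance $o(1)$ of a mixture of null models with $\max_i|\mu_i|\le c$. ∎
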